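# Ladder-height theory for the mean event rate of leaky integrate-and-fire oscillators with slow colored noise input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the stationary event rate of a leaky integrate-and-fire oscillator approaches its adiabatic value when the ratio $\epsilon=\tau_m/\tau_s$ of membrane time constant to noise correlation time tends to zero. The input is an Ornstein–Uhlenbeck process or, more generally, a one-dimensional diffusion with additive noise and a smooth, Lipschitz, linearly confining drift. Its variance stays of order one, and no white noise acts on the voltage. We prove that the correction has order $\sqrt{\epsilon/\log(1/\epsilon)}$, and we give its first three terms. This replaces the linear law previously obtained from Fredholm theory. The correction comes from a thin layer of inputs near the onset of firing, where the rescaled event distribution tends to the ladder-height renewal measure of a Gaussian random walk. Consequently the constant $\zeta(1/2)$, known from the fast noise limit, also governs the slow noise limit.

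---

Threshold systems driven by correlated noise occur throughout physics and biology, and their event rates are seldom known in closed form [1]. For the leaky integrate-and-fire (LIF) neuron, two limits are classical. Fast noise changes the white noise rate by a term proportional to $\zeta(1/2)\sqrt{\tau_s/\tau_m}$, where $\zeta$ is the Riemann zeta function [2]. Very slow noise gives the adiabatic rate, which is the deterministic rate averaged over the input distribution [3]. Van Vreeswijk and Farkhooi [4] connected these limits by an exact Fredholm equation. From a formal expansion of it, they concluded that the correction to the adiabatic rate is linear in $\tau_m/\tau_s$.

In this letter, we prove that the slow noise correction is much larger than linear, and we compute it. The expansion in Ref. [4] assumes that the input is well above the onset of firing. We solve the problem in the remaining layer and find that this layer dominates. The argument also covers non-Gaussian inputs, for which the propagator needed in the Fredholm kernel is generally unknown. The technical estimates are proved in the Supplemental Material below.

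The voltage $x$ and the input $y$ obey

$$
\dot x=\alpha_m(\mu-x+\Sigma y),\qquad dy=\alpha_s f(y)\,dt+\sqrt{\alpha_s}\,dB, \tag{1}
$$

where $\alpha_m=1/\tau_m$, $\alpha_s=1/\tau_s$ and $B$ is a standard Brownian motion. When $x$ reaches $1$, an event occurs and $x$ is reset to $0$, while $y$ is unchanged. We assume that

$$
f\in C^1(\mathbb R),\qquad \sup|f'|<\infty,\qquad yf(y)\le C-cy^2. \tag{2}
$$

Here and below, $c$ and $C$ are positive constants that may change from line to line. The input has stationary density $P(y)\propto\exp(2\int_0^yf)$. The model of Ref. [4] is the case $f(y)=-y$ and $\Sigma=\sigma\sqrt{1+\epsilon}$, with $\epsilon=\alpha_s/\alpha_m$.

The system has a unique stationary state (Sec. S1). Let $r_{\rm eq}(dy)$ be the stationary rate of events at which the input lies in $dy$. This is the unknown of the Fredholm equation in Ref. [4]. It is supported on $y\ge y_-\equiv(1-\mu)/\Sigma$, and its total mass is the event rate $R_{\rm eq}$. Freezing the input between events gives the adiabatic rate

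$$
R_{\rm ad}=\alpha_m\int_{y_-}^\infty P(y)\left[\log\frac{\mu+\Sigma y}{\mu+\Sigma y-1}\right]^{-1}dy. \tag{3}
$$

**Theorem 1.** *Let $f$ satisfy (2), and put $L=\log(1/\epsilon)$. As $\epsilon\to0$, uniformly for $(\mu,\Sigma)$ in compact subsets of $\mathbb R\times(0,\infty)$,*

$$
R_{\rm eq}-R_{\rm ad}=\alpha_mP(y_-)\sqrt{\frac{\epsilon}{\pi L}}\left[\,|\zeta(\tfrac12)|\left(1-\sqrt{\frac{2\pi}{L}}\right)-\frac{\zeta(\frac12)+\zeta(\frac32)}{2}\,\frac{\log L}{L}+O\!\left(\frac1L\right)\right]. \tag{4}
$$

For the model of Ref. [4], the Gaussian average (3) is smooth in $\Sigma$. It therefore differs by $O(\epsilon)$ from its value $R_{s_0}$ at $\Sigma=\sigma$. For every $\mu$ and every $\sigma>0$, we obtain

$$
R_{\rm eq}-R_{s_0}\sim\frac{|\zeta(\frac12)|}{\pi}\,\alpha_m\,e^{-(1-\mu)^2/\sigma^2}\sqrt{\frac{\tau_m/\tau_s}{\log(\tau_s/\tau_m)}}. \tag{5}
$$

In particular, $(R_{\rm eq}-R_{s_0})/\epsilon\to+\infty$. The expansion $R_{\rm eq}\approx R_{s_0}+\epsilon R_{s_1}$ of Ref. [4] thus holds for no finite $R_{s_1}$.

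To resolve *the onset layer*, we measure time in units of $\tau_m$ and set

$$
\kappa=\sqrt\epsilon,\qquad D=\frac1{\Sigma\kappa},\qquad U=\frac{y-y_-}{\kappa},\qquad V=D(x-1).
$$

Then

$$
\dot V=U-V,\qquad dU=b(U)\,dt+dB,\qquad b(u)=\kappa f(y_-+\kappa u), \tag{6}
$$

with threshold $V=0$ and reset $V=-D$. The stationary density of $U$ is $q(u)=\kappa P(y_-+\kappa u)$, and we write $q_0=q(0)$. Let $r(du)$ be the event rate $r_{\rm eq}$ in these units.

The effect of a reset decays as $De^{-t}$, while $U$ spreads as $\sqrt t$. The two are equal at the time $\Lambda=h^2$ defined by

$$
he^{h^2}=D,\qquad\text{so that}\qquad \Lambda=\tfrac12(L-\log L)+O(1). \tag{7}
$$

This suggests a simple picture. After an event the oscillator is silent for a time close to $\Lambda$. It then fires if $U>0$, and otherwise waits for $U$ to return to zero. The values of $z=U/h$ at successive events should therefore follow Lindley's recursion $z\mapsto(z+\xi)^+$ [5], with $\xi$ standard normal. We denote its transition operator by $Kg(z)=\mathbb E\,g((z+\xi)^+)$.

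Let $S_n$ be the random walk with standard normal steps and $S_0=0$, and define

$$
\nu(dz)=\frac1{\sqrt2}\sum_{n\ge0}\mathbb P(S_1>0,\dots,S_n>0,\ S_n\in dz). \tag{8}
$$

This measure has an atom $1/\sqrt2$ at zero. It is invariant under $K$, because $\sqrt2\,\nu$ counts the visits of the recursion during one excursion from its recurrent state $0$.

By duality, $\sqrt2\,\nu$ is also the renewal measure of the ladder height $H$, the first positive value of $S_n$ [6]. It is known that $\mathbb EH=1/\sqrt2$ and $\mathbb EH^2/(2\mathbb EH)=|\zeta(\frac12)|/\sqrt{2\pi}$ [7]. Since $H$ has a density and exponential moments, Stone's renewal theorem [8] gives

$$
\nu[0,z]=z+\beta+O(e^{-cz}),\qquad \beta=\frac{|\zeta(\frac12)|}{\sqrt{2\pi}}. \tag{9}
$$

We compare $\nu$ with the rescaled event measure $\rho$, defined by

$$
\rho(\psi)=\frac h{q_0}\int r(du)\,\psi(u/h). \tag{10}
$$

Let $\mathcal S$ be the class of $C^2$ functions on $[0,\infty)$ that decay exponentially together with their first two derivatives. Let $\lambda=|\zeta(\frac12)|/\sqrt2$ be the Milne extrapolation length [9].

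**Theorem 2.** *Under the assumptions of Theorem 1, every fixed $\psi\in\mathcal S$ satisfies*

$$
\rho(\psi)=\nu(\psi)+a\,\nu(\psi')+O(h^{-2}),\qquad a=\frac\lambda h+\frac{\zeta(\frac32)}{2\sqrt{2\pi}}\,\frac{\log h}{h^2}. \tag{11}
$$

To this accuracy, the event distribution is $\nu$ shifted by $a$. The adiabatic approximation would give Lebesgue measure instead. The excess mass $\beta-a$ is the source of Eq. (4).

The proofs rest on two lemmas. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and set

$$
\omega(z)=\frac\lambda h\,\Phi(-z)+\frac{\log h}{2h^2}\,\phi(z),\qquad [p]_j(z)=\int_0^1t^j\,\mathbb E\,p(z+\sqrt t\,\xi)\,dt.
$$

For a frozen input $u>0$, the period and the phase of the oscillator are

$$
\ell(u)=\log\left(1+\frac Du\right),\qquad \Theta(u,v)=\frac1{\ell(u)}\log\frac{u+D}{u-v}. \tag{12}
$$

We also fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. In the first lemma, expectations refer to the stationary state and $\Theta=\Theta(U,V)$.

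**Lemma 1.** *For each $c>0$, $\rho(e^{-cz})=O(1)$. For $g\in\mathcal S$, smooth $p$ supported in $[1,2]$, and $j\in\{0,1\}$,*

$$
\rho(g-Kg)=g'(0)\,\rho(\omega)+O(h^{-2}), \tag{13}
$$

$$
\frac1{q_0h}\,\mathbb E\big[p(U/h)\,\Theta^j\big]=\rho([p]_j)+O(h^{-2}), \tag{14}
$$

$$
\int r(du)\,\chi(u/h)=\mathbb E\,\frac{\chi(U/h)}{\ell(U)}+\frac{\mathbb E[\chi''(U/h)\,\Theta]}{2h^2}+O(\kappa h^{-3}). \tag{15}
$$

**Lemma 2.**

*(i) If $p$ is smooth with compact support in $(0,\infty)$, then $\nu([p]_0)=\int p$.*

*(ii) If $\psi\in\mathcal S$ and $\nu(\psi)=0$, then $\psi=g-Kg$ for some $g\in\mathcal S$ with $g'(0)=\sqrt2\,\nu(\psi')$.*

*(iii) $\sqrt2\,\nu(\omega)=a$.*

Lemma 1 is proved in Secs. S3–S5, and Lemma 2 in Sec. S6.

*Proof of Theorem 2.* Take $p=\chi'$. By Lemma 2(i), $\nu([p]_0)=1$ and $\nu([p]_0')=\int p'=0$. Since $q(u)=q_0(1+O(\kappa|u|))$, Eq. (14) with $j=0$ gives $\rho([p]_0)=1+O(h^{-2})$.

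Now apply Lemma 2(ii) to $\psi-\nu(\psi)[p]_0$, and then use Eq. (13). This yields

$$
\rho(\psi)=\nu(\psi)+\sqrt2\,\nu(\psi')\,\rho(\omega)+O(h^{-2}).
$$

By Lemma 1, $\rho(\omega)=O(1/h)$. Hence $\rho(\psi)=\nu(\psi)+O(1/h)$ for every $\psi\in\mathcal S$. Applying this to $\Phi(-z)$ and to $\phi(z)$ gives $\rho(\omega)=\nu(\omega)+O(h^{-2})$. Lemma 2(iii) completes the proof. ∎

For *the total rate* we must add the events outside the layer. Equation (15) expresses their contribution through quantities inside it.

*Proof of Theorem 1.* We have $R_{\rm eq}/\alpha_m=\int r(du)$ and $R_{\rm ad}/\alpha_m=\mathbb E[1/\ell(U);\,U>0]$. For $0<z\le2$,

$$
\frac1{\ell(hz)}=\frac1{h^2}+O\!\left(\frac{1+|\log z|}{h^4}\right).
$$

It follows that

$$
\frac h{q_0}\,\mathbb E\left[\frac{1-\chi(U/h)}{\ell(U)};\,U>0\right]=\int_0^\infty(1-\chi)+O(h^{-2}).
$$

Equation (15), together with Eq. (14) for $p=\chi''$ and $j=1$, now gives

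$$
\frac{h\,(R_{\rm eq}-R_{\rm ad})}{\alpha_mq_0}=\rho\big(1-\chi+\tfrac12[\chi'']_1\big)-\int_0^\infty(1-\chi)+O(h^{-2}). \tag{16}
$$

The heat equation and an integration by parts in $t$ show that $\frac12[\chi'']_1=K\chi-[\chi]_0$. The argument of $\rho$ in Eq. (16) is therefore $(g-Kg)+(1-[\chi]_0)$, with $g=1-\chi$. Because $g'(0)=0$, the first part contributes $O(h^{-2})$ by Eq. (13). By Theorem 2 and Lemma 2(i), the second part contributes $\nu(1-[\chi]_0)-a+O(h^{-2})$.

It remains to evaluate

$$
\nu(1-[\chi]_0)-\int_0^\infty(1-\chi)=\int_0^\infty\nu[0,z]\,[\chi']_0(z)\,dz-\int z\chi'(z)\,dz.
$$

By Lemma 2(i), this quantity does not change when $\chi$ is translated to the right. The function $[\chi']_0$ is a probability density on $\mathbb R$ with Gaussian tails and the same mean as $\chi'$. Sending the translation to infinity and using Eq. (9), we find the value $\beta$. Therefore

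$$
R_{\rm eq}-R_{\rm ad}=\frac{\alpha_mq_0}{h}\left[\beta-a+O(h^{-2})\right]. \tag{17}
$$

Finally, Eq. (7) gives $h^{-1}=\sqrt{2/L}\,[1+\log L/(2L)+O(1/L)]$ and $h^{-2}\log h=(\log L)/L+O(1/L)$. Substitution gives Eq. (4). ∎

In summary, the slow noise correction is a square root of the timescale ratio, reduced by a logarithmic factor. The two limits are therefore much closer to reciprocal than Ref. [4] concluded. Our result does not call the Fredholm equation itself into question. At a fixed distance above $y_-$, the correction to $r_{\rm eq}$, integrated against a smooth compactly supported function, is indeed $O(\epsilon)$ (Sec. S5). The step that fails is the integration of that outer expansion down to $y_-$.

The constant $\zeta(1/2)$ enters Eq. (4) twice. In the first term it is the overshoot constant of the Gaussian walk, familiar from sequential analysis and from discretely observed Brownian motion [7,10]. Here the recovery from reset plays the role of the sampling interval. In the second term it is the Milne length, which also produces the fast noise correction [2,9].

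Earlier slow noise studies address different questions. The linear correction of Ref. [11] concerns a neuron that also receives white noise, which smooths the onset of firing. Quadratic and exponential integrate-and-fire models were treated in Ref. [12], and interval statistics of the LIF with slow input in Ref. [13]. To our knowledge, neither the order of the correction in Eq. (4) nor the profile (11) has been obtained before.

Our theorems are not uniform as $\Sigma\to0$, so they do not cover inputs whose variance shrinks as $\tau_s$ grows. The expansion also proceeds in inverse powers of a logarithm. Its first two terms cancel at $\tau_s/\tau_m=e^{2\pi}\approx535$, so the leading term should not be expected to fit simulations at moderate ratios. At those ratios, a numerical solution of the Fredholm equation remains the appropriate tool. A natural next question is whether the onset layer also dominates corrections to the linear response, which controls the stability of recurrent networks.

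---

## Supplemental Material

### S1. The stationary state

We use Harris' theorem in the following form [14]. Suppose that a Markov kernel $Q$ satisfies $Q\mathcal V\le\gamma\mathcal V+C$, with $\mathcal V\ge1$ and $\gamma<1$. Suppose also that, on each sublevel set of $\mathcal V$, its transition laws dominate a common nonzero measure. Then $Q$ has a unique invariant law $\pi$, and $|Q^nF-\pi(F)|\le Ce^{-cn}\mathcal V$ whenever $|F|\le\mathcal V$. For a probabilistic proof of ergodicity in a related conductance model, see Ref. [15].

Call Eq. (6) with $b=0$ and no reset the *free process*. With $W=U-V$, it reads

$$
\dot V=W,\qquad dW=-W\,dt+dB.
$$

For every compact $\mathcal C\subset\{v<0\}$ there are $c$ and $M$ such that, for all starting points in $\mathcal C$ and all Borel sets $E$,

$$
\mathbb P\big((V_1,W_1)\in E;\ V<0\text{ and }|U|<M\text{ on }[0,1]\big)\ge c\,|E\cap\mathcal C|. \tag{S1}
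$$

Indeed, the endpoint has a nondegenerate Gaussian law. Given both endpoints, the path is a fixed centered Gaussian bridge plus a mean that depends continuously on the endpoints. Its support contains every smooth $V$ with the prescribed end values and slopes. For large $M$, the open path event in (S1) therefore has positive conditional probability. This probability is lower semicontinuous in the endpoints, and compactness gives (S1).

Restoring the drift multiplies the path law by the Girsanov density

$$
\sqrt{q(U_1)/q(U_0)}\,\exp\Big(-\tfrac12\int_0^1(b^2+b')(U_t)\,dt\Big).
$$

This is bounded below when $|U|<M$, so (S1) also holds with drift.

Now fix $\epsilon$. Between successive events, $\int(\mu+\Sigma y)^+dt\ge1$. Events therefore cannot accumulate, and the process is well defined on $\{x<1\}$. The function $\mathcal V=1+(x^-)^2+M'y^2$ is unchanged by resets. By (2), for large $M'$ the generator maps it to a function bounded above by $C-c\mathcal V$.

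Start in a sublevel set of $\mathcal V$. With probability bounded below, the input stays in a fixed bounded interval on $[0,1]$ and the voltage computed without resets is at most $1/2$ at time $1$. This is clear for the Gaussian free process, and the Girsanov density transfers it to Eq. (6). Resets only lower the voltage, and it never falls below $\min\{x_0,0,\min_t(\mu+\Sigma y_t)\}$. On this event, the state at time $1$ thus lies in a fixed compact subset of $\{x<1\}$.

By (S1), Harris' theorem applies to the time-$2$ kernel. Hence the process has a unique stationary law, and the stationary process is ergodic. Events have positive probability, so they occur infinitely often in both time directions. Moreover, $\int r(du)\le\mathbb E(\mu+\Sigma y)^+\le C$, uniformly in $\epsilon$.

### S2. The Milne constant

Start the free process at $(v,w)$ with $v<0$, and let $\tau$ be the first time that $V=0$. This time is almost surely finite, since $V$ is the difference of a Brownian motion and an Ornstein–Uhlenbeck process. We show that

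$$
|\mathbb EW_\tau-\lambda|\le Ce^{cv+w^2/4},\qquad \mathbb EW_\tau^2\le Ce^{w^2/4}. \tag{S2}
$$

The generator $\mathcal L_0=w\partial_v-w\partial_w+\frac12\partial_w^2$ maps $G=e^v(e^{w^2/4}-Me^w)$ to

$$
e^v\left[\left(\tfrac14+w-\tfrac38w^2\right)e^{w^2/4}-\tfrac M2e^w\right],
$$

which is nonpositive for large $M$. The function $G$ is bounded below on $v\le0$, and $G(0,w)\ge\frac12e^{w^2/4}-C$. Optional stopping and Fatou's lemma give

$$
\mathbb E\,e^{W_\tau^2/4}\le2e^{v+w^2/4}+C. \tag{S3}
$$

This proves the second bound in (S2).

Let $Q_s(w,\cdot)$ be the law of $W_\tau$ from $(-s,w)$. These kernels form a semigroup, by translation invariance and the strong Markov property. By (S1) and (S3), Harris' theorem applies to $Q_1$ with $\mathcal V=e^{w^2/4}$ and $\gamma=2/e$. This gives the first bound in (S2) for integer $v$, with some constant $\lambda$. The semigroup property and (S3) extend it to all $v<0$.

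The function $F=\mathbb EW_\tau-v-w$ solves the Milne problem

$$
\mathcal L_0F=0\ \ (v<0),\qquad F(0,w)=0\ \ (w>0),\qquad F+v+w\to\lambda\ \ (v\to-\infty).
$$

The extrapolation length of this problem is known to be $\lambda=-\zeta(\frac12)/\sqrt2$ [9]. Only this value is taken from Ref. [9], and it affects only the second term of Eq. (4).

### S3. Preliminary bounds

From now on $\epsilon$ is small, and constants do not depend on it. Assumption (2) implies

$$
|b(u)|\le C\kappa(1+\kappa|u|),\qquad q(u)\le C\kappa(1+\kappa|u|)^{-3},\qquad q_0\ge c\kappa.
$$

Let $\mathbb E_u$ refer to the process started just after an event, with $U_0=u=hz\ge0$ and $V_0=-D$. Let $T$ be the next event time. In the stationary state, let $A$ be the time since the last event. Invariance of the Palm measure and the Palm inversion formula [16] give

$$
\int r(du)\,\mathbb E_uF(U_T)=\int r(du)\,F(u), \tag{S4}
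$$

$$
\mathbb E\,F(U,A)=\int r(du)\,\mathbb E_u\int_0^TF(U_t,t)\,dt. \tag{S5}
$$

Until time $T$,

$$
V_t=-De^{-t}+\int_0^te^{-s}U_{t-s}\,ds. \tag{S6}
$$

Since $De^{-\Lambda}=h$, we have $T\le\Lambda$ whenever $U\ge2h$ on $[0,\Lambda]$. Evaluating (S6) at the threshold also gives

$$
(\Lambda-T)^+\le\log^+\Big(\max_{[0,\Lambda]}U/h\Big). \tag{S7}
$$

*Near starts.* Let $z\le\Lambda^2+1$. On $[0,D]$, the relative entropy of Brownian motion from $u$ with respect to the law of $U$ is $\frac12\int_0^D\mathbb E\,b(u+B_t)^2dt\le C\kappa$. By Pinsker's inequality, the two laws differ by $O(\kappa^{1/2})$ in total variation.

*Far starts.* Let $z>\Lambda^2$. To fall below $h\Lambda^2/2$, the input must visit $h\Lambda^2$ and then leave the interval of radius $h\Lambda^2/2$ around it. In that interval its drift is $O(\kappa)$. Hence, outside an event of probability $O(e^{-c\Lambda^4})$, we have $U\ge h\Lambda^2/2$ on $[0,\Lambda]$ and $T\le\Lambda$.

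*Mass of $\rho$.* Let $0\le z\le\Lambda^2$ and $u/h\in[z,z+1]$. With probability at least $c$, we have $|U_t-u|\le h$ on $[0,\Lambda]$, and then $T\ge\Lambda/2$ by (S7). Equation (S5) gives

$$
c\Lambda\,r[hz,h(z+1)]\le\mathbb P\big(U/h\in[z-1,z+2]\big)\le C\kappa h.
$$

Thus $\rho[z,z+1]\le C$ in this range. The total mass of $\rho$ is at most $Ch/\kappa\le C\Lambda e^\Lambda$. These two bounds prove $\rho(e^{-cz})=O(1)$.

We call a function of $z$ *negligible* if it is $O(h^{-2}e^{-cz}+\kappa^{1/3})$ on $[0,\Lambda^2]$ and $O(e^{-c\Lambda^2})$ beyond. By the same two bounds, a negligible function has $\rho$-integral $O(h^{-2})$.

### S4. From one event to the next: proof of Eq. (13)

By (S4), it suffices to show that

$$
\mathbb E_{hz}\,g(U_T/h)-Kg(z)-g'(0)\,\omega(z) \tag{S8}
$$

is negligible. For $z>\Lambda^2$, each term is $O(e^{-c\Lambda^2})$ by the estimate for far starts. Assume $z\le\Lambda^2$, so that $u\le D$, and put $t_*=\log D=\Lambda+\log h$.

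*Reduction to Brownian input.* Suppose that $U=u+B$. Without further resets,

$$
W_t=(u+D)e^{-t}+Z_t,\qquad Z_t=\int_0^te^{-(t-s)}dB_s.
$$

Hence $T>t$ implies $U_t<2De^{-t}+Z_t$. The Gaussian tails of $Z$ and the reflection principle give

$$
\mathbb P(T>D)\le\mathbb P\Big(\max_{[0,D]}Z>\Lambda\Big)+\mathbb P\Big(\max_{[t_*,D]}U<\Lambda+2\Big)\le CDe^{-c\Lambda^2}+\frac{C\Lambda}{\sqrt D}\le C\kappa^{1/3}.
$$

Together with the total variation bound, this allows us to take $U=u+B$ in (S8) at negligible cost. We do so for the rest of this section, and let $V$ and $W$ evolve without further resets.

*Two Gaussian bounds.* For $\Lambda\le t\le t_*$, the pair $(U_t,Z_t)$ has variances $h^2(1+o(1))$ and $\frac12+o(1)$, and correlation $O(1/h)$. Its density at $(u',s)$ is therefore at most

$$
Ch^{-1}e^{-(z-u'/h)^2/3-3s^2/4}\le Ch^{-1}e^{-z+u'/h-3s^2/4}.
$$

Integrating over $0<u'<2De^{-t}+s$, and using $1\le De^{-t}\le h$, we get

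$$
\mathbb P(U_t>0,\ T>t)\le Ce^{-z}e^{\Lambda-t}. \tag{S9}
$$

Let $U_*,V_*,W_*$ denote the values at time $t_*$. Since $|W_*-Z_{t_*}|\le2$, the density of $(V_*,W_*)$ is at most

$$
Ch^{-1}e^{-z+v/h-w^2/2}. \tag{S10}
$$

*Step 1: up to time $t_*$.* Extend $g$ to a function $\bar g$ on $\mathbb R$ by setting $\bar g(s)=g(0)+g'(0)s$ for $s<0$. Then $\bar g'$ is bounded and Lipschitz, and $\bar g''$ vanishes on $s<0$. Itô's formula gives

$$
\mathbb E\,\bar g(U_{T\wedge t_*}/h)-\mathbb E\,\bar g(z+\xi)=\frac1{2h^2}\,\mathbb E\int_\Lambda^{T\wedge t_*}\bar g''(U_t/h)\,dt,
$$

where the integral is oriented. Put $N=\max_{[0,2\Lambda]}|B|/h$. Its law does not depend on $h$ and has Gaussian tails.

On $\{T<\Lambda\}$, Eq. (S7) bounds the integral in absolute value by $C(z+N)e^{-c(z-N)}$. On $\{T\ge\Lambda\}$, its expected absolute value is $O(e^{-z})$ by (S9). Therefore

$$
\mathbb E\,\bar g(U_{T\wedge t_*}/h)=\mathbb E\,\bar g(z+\xi)+O(h^{-2}e^{-cz}). \tag{S11}
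$$

*Step 2: after time $t_*$.* We have $|\bar g(s)-g(0)-g'(0)s|\le C(s^+)^2$. On $\{T>t_*\}$, we also have $V_*<0$, $U_*<W_*$ and $U_T=W_T$. Apply (S2) conditionally on the state at time $t_*$. By (S10),

$$
\mathbb E[e^{cV_*+W_*^2/4};V_*<0]\le Ce^{-z}/h,\qquad \mathbb E[e^{W_*^2/4};V_*<0]\le Ce^{-z}.
$$

It follows that

$$
\mathbb E\,g(U_T/h)-\mathbb E\,\bar g(U_{T\wedge t_*}/h)=\frac{g'(0)}h\,\mathbb E[\lambda-U_*;\,T>t_*]+O(h^{-2}e^{-z}). \tag{S12}
$$

*Step 3: removing the condition on $T$.* We claim that replacing $\{T>t_*\}$ by $\{U_*<0\}$ changes the last expectation by $O(e^{-z}/h)$. On $\{T>t_*,\,U_*\ge0\}$ we have $-W_*\le V_*<0$, and (S10) gives the required bound.

On $\{T\le t_*,\,U_*<0\}$, put $t=t_*-T$ and

$$
J=\sup_{0\le s\le t_*}\frac{|U_{t_*-s}-U_*|}{1+s}.
$$

By (S6), $e^t=De^{-T}\le J(2+t)$. Since $(1+t)(2+t)\le3e^t$, this gives $1+t\le3J$. As $U_T\ge0$, we obtain $|U_*|\le J(1+t)\le3J^2$. On this event, therefore,

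$$
|\lambda-U_*|\le\frac{C(1+J)^6}{(1+|U_*|)^2}.
$$

Given $U_*$, the path is a Brownian bridge plus a straight line, so

$$
\mathbb E[(1+J)^6\mid U_*]\le C\big(1+|U_*-u|/t_*\big)^6.
$$

For $U_*<0$, the product of this bound with the Gaussian density of $U_*$ is at most $Ce^{-z}/h$. Integrating $(1+|U_*|)^{-2}$ proves the claim.

*Step 4: evaluation.* We have $\mathbb P(U_t<0)=\Phi(-u/\sqrt t)$ and $\frac d{dt}\mathbb EU_t^-=\phi(u/\sqrt t)/(2\sqrt t)$. Since $t_*-\Lambda=\log h$,

$$
\mathbb E[\lambda-U_*;\,U_*<0]=h\,\mathbb E(z+\xi)^-+\lambda\Phi(-z)+\frac{\log h}{2h}\phi(z)+O(e^{-z}/h).
$$

Finally, $Kg(z)=\mathbb E\,\bar g(z+\xi)+g'(0)\,\mathbb E(z+\xi)^-$. Adding (S11) and (S12) shows that (S8) is negligible. ∎

### S5. The phase: proof of Eqs. (14) and (15)

In the stationary state at time $0$, put $Y=\int_0^\infty e^{-s}|U_{-s}-U_0|\,ds$. Equation (S6), applied from the last event, gives

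$$
\big|W-(U+D)e^{-A}\big|\le Y. \tag{S13}
$$

The stationary input is reversible. Given $U_0=u$, its past is thus a solution of the input equation in (6) started at $u$. Since $|b'|\le C\kappa^2$, Gronwall's inequality gives

$$
Y\le C|b(u)|+\int_0^\infty e^{-s/2}\max_{[0,s]}|\widetilde B|\,ds,
$$

where $\widetilde B$ is a Brownian motion. The last term has Gaussian tails.

For $U>0$ we have $\Theta\le1$, $W\le U+D+Y$ and $\ell(U)\ge D/(U+D)$. These inequalities imply

$$
|\Theta|\le1+Y/D,\qquad \mathbb E\big[\,|\Theta|\bigm|U=u\big]\le C(1+\kappa u). \tag{S14}
$$

*Proof of Eq. (14).* Suppose that $h\le U\le2h$ and $Y\le h/2$. Then $W\ge h$, and (S13) gives $|\ell(U)\Theta-A|\le\log2$. Also, $\ell(U)=\Lambda-\log(U/h)+o(1)$. Hence $A\le\Lambda+1$ and $\Theta=A/\Lambda+O(h^{-2})$.

By (S14) and the tail bound on $Y$, the event $Y>h/2$ contributes only $O(\kappa he^{-ch^2})$ to either expectation below. Therefore

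$$
\mathbb E[p(U/h)\Theta^j]=\mathbb E\big[p(U/h)(A/\Lambda)^j;\,A\le\Lambda+1\big]+O(\kappa/h).
$$

By (S5), the expectation on the right is $q_0h$ times the $\rho$-integral of

$$
\frac1\Lambda\,\mathbb E_{hz}\int_0^{T\wedge(\Lambda+1)}p(U_t/h)\,(t/\Lambda)^j\,dt.
$$

For $z>\Lambda^2$, both this function and $[p]_j(z)$ are $O(e^{-c\Lambda^2})$. For $z\le\Lambda^2$, we may replace $U$ by $u+B$ at cost $O(\kappa^{1/2})$. By (S7), changing the upper limit to $\Lambda$ then costs at most $Ch^{-2}\,\mathbb E[1+z+N;\,N\ge z-2]$. Both costs are negligible, and what remains is $[p]_j(z)$. ∎

*Proof of Eq. (15).* We use the phase as a corrector, as is usual in averaging theory. Let $F=\chi(u/h)\Theta(u,v)$, with $F=0$ for $u\le h$. We have $(u-v)\partial_v\Theta=1/\ell(u)$. At an event, $F$ drops from $\chi(U/h)$ to $0$. Itô's formula and stationarity give

$$
\int r(du)\,\chi(u/h)=\mathbb E\,\frac{\chi(U/h)}{\ell(U)}+\mathbb E\big[\tfrac12\partial_u^2F+b\,\partial_uF\big]. \tag{S15}
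$$

The necessary integrability follows from (S14), the bound on $Y$, and (S16) below.

Write $\Theta=I_v/I_0$, where $I_v(u)=\int_{-D}^v(u-v')^{-1}dv'$ and $I_0=\ell$. For $u>0$, $v\le0$ and $j=1,2$, differentiation under the integral gives $|\partial_u^jI_v|\le2u^{-j}\min(1,|I_v|)$. By the quotient rule,

$$
|\partial_u^j\Theta|\le C(1+|\Theta|)\,u^{-j}\min\{1,1/\ell(u)\}. \tag{S16}
$$

The minimum is $O(h^{-2})$ for $u\le\sqrt D$. The terms of $\mathbb E\,\partial_u^2F$ in which $\Theta$ is differentiated are therefore bounded by

$$
C\kappa\int_h^\infty u^{-2}\min\{1,1/\ell(u)\}\,du\le C\kappa\,(h^{-3}+D^{-1/2})=O(\kappa h^{-3}).
$$

The drift term is at most

$$
C\kappa^2\int_h^\infty\frac{du}{u(1+\kappa u)}=O(\kappa^2\Lambda).
$$

The only remaining term is $\mathbb E[\chi''(U/h)\Theta]/(2h^2)$, which proves Eq. (15). ∎

The same calculation applies to $F=p(y)\Theta$, for fixed $p$ that is smooth and compactly supported in $(y_-,\infty)$. On its support $u$ has order $1/\kappa$, so each $u$-derivative contributes a factor $O(\kappa)$. The last term of (S15) is then $O(\epsilon)$, as stated in the main text.

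### S6. The Gaussian walk: proof of Lemma 2

*(i)* Suppose first that $\int p=0$, and put $G(z)=2\int_{-\infty}^z(z-s)p(s)\,ds$. This function vanishes for $z\le0$ and is constant for large $z$. The heat equation gives $[p]_0=KG-G$. Invariance of $\nu$, applied to $G-G(\infty)$, yields $\nu([p]_0)=0$.

For general $p$, it follows that $\nu([p]_0)$ is unchanged when $p$ is translated to the right. By Eq. (9), its limit under large translations is $\int p$.

*(ii)* Put $\mathcal H=\sqrt2\,\nu$, and define

$$
g(z)=\mathbb E\sum_{0\le n<n_0}\psi(z+S_n),\qquad n_0=\min\{n\ge1:z+S_n\le0\}.
$$

Split each path at its minimum. The part before the minimum gives the descending ladder renewal measure, which is $\mathcal H$ by symmetry. The part after it gives $\mathcal H$ by Eq. (8). We obtain the classical factorization of the half-line Green function [17]:

$$
g(z)=\int_{[0,z]}\mathcal H(ds)\,k(z-s),\qquad k(t)=\int\mathcal H(ds)\,\psi(t+s).
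$$

Here $k\in\mathcal S$ and $g(0)=k(0)=0$. Conditioning on the first step therefore gives $g=\psi+Kg$. Differentiation gives

$$
g'(z)=k'(0)\,\mathcal H[0,z]+\int_0^z\mathcal H[0,z-t]\,k''(t)\,dt.
$$

In particular, $g'(0)=k'(0)=\sqrt2\,\nu(\psi')$. Inserting Eq. (9), we find

$$
g'(z)=\sqrt2\,[k(z)+\beta k'(z)]+O(e^{-cz}),
$$

so $g'$ decays exponentially. The same holds for $g''(z)=\psi''(z)+\int_0^\infty g'(t)\phi'(z-t)\,dt$. The function $g-g(\infty)$ therefore belongs to $\mathcal S$ and has the required properties.

*(iii)* Invariance under $K$ gives $\int\mathcal H(dz)\Phi(-z)=\mathcal H\{0\}=1$. It also shows that $\mathcal H$ has density $\int\mathcal H(dz)\phi(s-z)$ at $s>0$. Thus $\mathcal H(\phi)$ is the limit of this density as $s\downarrow0$.

The Wiener–Hopf identity for ladder heights [6] states that

$$
\mathcal H=\sum_{j\ge0}\frac{m^{*j}}{j!},\qquad m(ds)=\sum_{n\ge1}\frac1n\,\mathbb P(S_n\in ds)\quad(s>0).
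$$

The density of $m$ is bounded, and at zero it tends to $\sum_nn^{-3/2}/\sqrt{2\pi}$. The terms with $j\ge2$ have total density $O(s)$ near zero. Hence $\mathcal H(\phi)=\zeta(\frac32)/\sqrt{2\pi}$, and $\mathcal H(\omega)=a$. ∎
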